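# Consistent Polyhedral Margin Losses for Top-$k$ Classification Need $n-k$ Negatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Top-$k$ classifiers with many labels are commonly trained by negative sampling, in which each update compares the true label with only a few others. The consistent polyhedral (convex and piecewise-linear) surrogate of Finocchiaro, Frongillo, Goodwill, and Thilagar instead uses all $n$ scores. We show that this cost can barely be reduced. If the sampled loss is a nondecreasing polyhedral function of the margins, then consistency for top-$k$ requires samples with $n-k$ negative labels. The bound allows any sampling distribution, any label-dependent weights and offsets, any number of linear pieces, and any link. We attain it for every $n$ and $k$. By contrast, one negative suffices for smooth losses. The proof shows that ties are rigid: the gradients of a consistent polyhedral margin loss when all labels are tied determine its gradients after labels are removed. For label-symmetric surrogates we also obtain a lower bound of $n-2$ negatives without the margin assumption, and for uniformly sampled margin losses a regret lower bound that does not decay with $n$.

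## 1 Introduction

In retrieval and recommendation, a model scores $n$ labels and succeeds if the true label is among the $k$ it returns. When $n$ is large, computing every score for every training example is too expensive. The usual remedy is *negative sampling*: draw a few labels other than the true one, and evaluate a surrogate loss on those scores alone (Mikolov et al., 2013; Reddi et al., 2019; Rawat et al., 2021). The surrogate actually minimized is then the average over samples, and it is this average which should be consistent.

Polyhedral surrogates are attractive because, when consistent, they have linear regret bounds (Frongillo and Waggoner, 2021). Yang and Koyejo (2020) showed that the top-$k$ hinge losses of Lapin et al. (2015) are inconsistent, and conjectured the same of every polyhedral loss. Finocchiaro et al. (2022a) refuted the conjecture with

$$L_k(u,y)=\max_{1\le h\le n}\Big\{\frac{\sigma_h(u)}{h}+\Big(1-\frac kh\Big)_+\Big\}-u_y,$$

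where $\sigma_h(u)$ is the sum of the $h$ largest scores. For $k=1$ this is the adversarial loss of Fathony et al. (2016). Finocchiaro et al. then ask when one should prefer smooth surrogates, and when polyhedral ones.

Negative sampling is a natural test. Smooth pairwise losses need only one negative (Zhang, 2004). Their hinge counterpart, the Weston–Watkins loss, is inconsistent (Liu, 2007; Tewari and Bartlett, 2007), as are many other hinge constructions (Doğan et al., 2016; Yang and Koyejo, 2020). These results concern particular formulas, however. They leave room for a consistent loss with larger samples, more linear pieces, or a carefully chosen sampler. We know of no earlier lower bound on the sample size.

We determine the sample size exactly for *margin losses*, those which are nondecreasing in the differences $u_j-u_y$. This class contains $L_k$ and the three inconsistent surrogates analyzed alongside it. A consistent polyhedral margin loss needs $n-k$ negatives (§3), and $n-k$ suffice (§4). For top-$5$ classification with a million labels, some sample must therefore contain $999{,}995$ negatives. We then give further lower bounds for uniform sampling (§5).

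| Surrogate class | Fewest negatives allowing consistency |
|---|---|
| Smooth margin losses | $1$ (known; §2.2) |
| Polyhedral margin losses, any sampler | exactly $n-k$ (Theorems 3.1 and 4.2) |
| Symmetric polyhedral losses, $n\ge5$ | $n-2$ or $n-1$ (Theorem 5.1 and $L_k$) |

## 2 Setting

Let $\mathcal Y=\{1,\dots,n\}$ and $1\le k<n$. Top-$k$ loss is $\ell_k(T,y)=\mathbb 1\{y\notin T\}$ for sets $T$ of size $k$. We write $e_y$ for a standard basis vector, $\mathbb 1_S$ for the indicator vector of $S$, and $\mathbb 1=\mathbb 1_{\mathcal Y}$. The $i$th largest entry of $p$ is $p_{[i]}$, and $p(S)=\sum_{y\in S}p_y$. Scaling a conditional label distribution does not change its optimal reports, so we allow any nonzero $p\in\mathbb R^n_+$.

### 2.1 Calibration and Indirect Elicitation

For a surrogate $L:\mathbb R^n\times\mathcal Y\to\mathbb R_+$, let $L(u)$ be the vector with entries $L(u,y)$. Its optimal reports and level sets are

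$$\Gamma(p)=\arg\min_u\langle p,L(u)\rangle,\qquad \Gamma_u=\{p: u\in\Gamma(p)\}.$$

Let $\gamma_k(p)$ be the collection of $k$-sets maximizing $p(T)$. The two regrets are

$$\mathrm{Regret}_L(u,p)=\langle p,L(u)\rangle-\inf_v\langle p,L(v)\rangle,\qquad \mathrm{Regret}_k(T,p)=\sigma_k(p)-p(T).$$

As usual, we express consistency through calibration.

**Definition 2.1.** A surrogate $L$ and a link $\psi$, from $\mathbb R^n$ to $k$-sets, are *calibrated* for $\ell_k$ if for all $p$,

$$\inf_{u:\,\psi(u)\notin\gamma_k(p)}\mathrm{Regret}_L(u,p)>0.$$

The surrogate *indirectly elicits* $\gamma_k$ if, for every $u$, a single set $T$ lies in $\gamma_k(p)$ for all $p\in\Gamma_u$.

Calibration implies indirect elicitation, with $T=\psi(u)$. Our lower bounds on the number of negatives assume only the latter. We use one result from the embedding framework.

**Theorem 2.2** (Finocchiaro et al., 2022b, Lemma 2). *If $L$ is nonnegative and polyhedral, then each $\Gamma(p)$ is a nonempty closed polyhedron, and only finitely many distinct sets $\Gamma(p)$ occur.*

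Our arguments examine ties and zero probabilities, but the resulting failures are not confined to such distributions.

**Lemma 2.3.** *Suppose a polyhedral $L$ does not indirectly elicit $\gamma_k$. Then for every link $\psi$ there is a report $v$ such that $v\in\Gamma(p)$ and $\psi(v)\notin\gamma_k(p)$ for all $p$ in a nonempty open subset of the simplex.*

The proof is in §A.1.

### 2.2 Sampled Surrogates

**Definition 2.4.** A *sampled surrogate* has the form

$$L(u,y)=\sum_{t\in\mathcal T_y}f_t(u).$$

Here $\mathcal T_y$ is a finite set of *terms* belonging to $y$. Each $f_t$ is convex and nonnegative, and depends only on $u_y$ and the scores in a set $I_t\subseteq\mathcal Y\setminus\{y\}$ of *negatives*. We call $L$ *polyhedral* if each $f_t$ is a maximum of finitely many affine functions. We call it a *margin loss* if

$$f_t(u)=\phi_t\big((u_j-u_y)_{j\in I_t}\big),$$

with each $\phi_t$ nondecreasing in every argument.

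Sampling probabilities and importance weights are absorbed into the terms, which may be unrelated to one another. The sampler may depend on $y$, but not on the scores. A term may select the hardest negatives within its sample, as in the stochastic negative mining of Reddi et al. (2019).

For comparison, recall the smooth pairwise loss $\sum_{j\ne y}e^{u_j-u_y}$ (cf. Zhang, 2004), which has one negative per term. Its expectation is

$$\sum_{i<j}\big(p_ie^{u_j-u_i}+p_je^{u_i-u_j}\big).$$

Each summand is at least $2\sqrt{p_ip_j}$, and $u_i=\frac12\log(p_i+\varepsilon)$ approaches all these bounds at once. If $p_i>p_j$ but $u_i\le u_j$, that summand exceeds its bound by at least $(\sqrt{p_i}-\sqrt{p_j})^2$. The loss is thus calibrated for every $k$ with the argmax link, which returns the $k$ highest scores.

## 3 Polyhedral Margin Losses

Our main result is that polyhedral losses have no such economy.

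**Theorem 3.1.** *Let $L$ be a polyhedral margin loss that indirectly elicits $\gamma_k$.*

1. *Some term has at least $n-k$ negatives.*
2. *Every label, with at most one exception, has a term with at least $\min\{n-k,\,n/2\}$ negatives.*

The proof has three steps. We first show that all terms are affine on a full-dimensional set, the optimal set for the uniform distribution. Their gradients there define a directed graph on the labels. We then lower the probability of one label to zero, and show that a term which depended on that label must also depend on its out-neighbors. Finally, we follow paths in the graph until one term has collected $n-k$ negatives.

### 3.1 Analysis of Ties

The first two lemmas apply to any polyhedral surrogate.

**Lemma 3.2.** *For every $p$, we have $\Gamma(q)\subseteq\Gamma(p)$ for all $q$ sufficiently close to $p$.*

*Proof.* Each level set is closed, being defined by weak linear inequalities. If a value $G$ of $\Gamma$ is not contained in $\Gamma(p)$, then $p$ lies outside the closed set $\bigcap_{u\in G}\Gamma_u$. Hence $\Gamma(q)\ne G$ near $p$. By Theorem 2.2 there are finitely many such $G$. ∎

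Let $D(p)$ be the linear span of $\Gamma(p)-\Gamma(p)$. If a positive combination of convex functions is constant on a convex set, each of them is affine there. Thus, when $p_y>0$, the loss $L(\cdot,y)$ and all its terms are affine on $\Gamma(p)$. We write $\partial_d$ for their slope on $\Gamma(p)$ in a direction $d\in D(p)$.

The next lemma is a version of the feasible-subspace argument of Ramaswamy and Agarwal (2016).

**Lemma 3.3.** *Let $L$ indirectly elicit $\gamma_k$. Suppose $p_{[k]}=p_{[k+1]}>0$, and let $S=\{y:p_y=p_{[k]}\}$. For distinct $i,j\in S$ there is a $d\in D(p)$ with*

$$\partial_dL(\cdot,i)=1,\qquad \partial_dL(\cdot,j)=-1,$$

*and $\partial_dL(\cdot,y)=0$ for every other $y$ in the support of $p$.*

*Proof.* Let $\Lambda$ be the subspace of vectors $(\partial_dL(\cdot,y))_{y\in\operatorname{supp}p}$ with $d\in D(p)$. Take $z\in\Lambda^\perp$, extended by zero outside the support. Then $\langle z,L(\cdot)\rangle$ is constant on $\Gamma(p)$. Lemma 3.2 therefore gives $\Gamma(p\pm\varepsilon z)=\Gamma(p)$ for small $\varepsilon>0$.

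By indirect elicitation, one set $T$ is optimal for $p$ and for both $p\pm\varepsilon z$. Optimality for $p$ makes both $S\cap T$ and $S\setminus T$ nonempty. Optimality for $p\pm\varepsilon z$ gives $z_a=z_b$ whenever $a\in S\cap T$ and $b\in S\setminus T$. Hence $z$ is constant on $S$, and $e_i-e_j\in(\Lambda^\perp)^\perp=\Lambda$. ∎

For the rest of this section, let $L$ be as in Theorem 3.1. Apply Lemma 3.3 at $p=\mathbb 1$. The map from $D(\mathbb 1)$ to slope vectors has rank at least $n-1$. Its kernel contains $\mathbb 1$, since shifting all scores equally leaves the margins unchanged. Therefore $D(\mathbb 1)=\mathbb R^n$.

Each term consequently has a well-defined gradient $g_t$ on the interior of $\Gamma(\mathbb 1)$, which we call its *tie gradient*. For $t\in\mathcal T_y$ and $j\ne y$, we have $(g_t)_j\ge0$, with equality unless $j\in I_t$. Let $J$ be the matrix whose row $y$ is $J_y=\sum_{t\in\mathcal T_y}g_t$. Then

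$$J_{yj}\ge0\ \ (j\ne y),\qquad J\mathbb 1=0,\qquad \mathbb 1^\top J=0,\qquad \operatorname{rank}J=n-1.\tag{1}$$

The third relation holds because $\langle\mathbb 1,L(\cdot)\rangle$ is constant on $\Gamma(\mathbb 1)$.

Define the *tie graph* to have an arc $i\to j$ when $J_{ij}>0$. This graph is strongly connected. Indeed, by (1), each vertex has equal incoming and outgoing weight. If no arc leaves a set $A$, then none enters it either, so $J\mathbb 1_A=0$. The rank condition forces $A=\emptyset$ or $A=\mathcal Y$. In particular, $J_{aa}<0$ for every $a$.

### 3.2 Removing a Label

We first describe the surrogate seen by distributions supported on a set $S$. Write each $\phi_t$ as a maximum with no redundant affine pieces, so that all its coefficients are nonnegative. For a term of a label in $S$, let $f_t^S$ be the maximum of those pieces that involve no score outside $S$. At least one such piece exists, since $f_t$ remains nonnegative as the outside scores tend to $-\infty$. We have

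$$f_t(u)\ge f_t^S(u_S),\tag{2}$$

with equality once the scores outside $S$ are low enough.

These terms define a polyhedral margin loss $L^S$ on the labels $S$, with negatives $I_t\cap S$. If $|S|>k$, it also indirectly elicits top-$k$. To see this, extend a report $v\in\mathbb R^S$ to a report $u$ with equality in (2) for every term. Then $u$ is optimal for $L$ whenever $v$ is optimal for $L^S$. If $T$ is the set associated with $u$, any $k$-subset of $S$ containing $T\cap S$ serves for $v$.

Thus $L^S$ has tie gradients $g_t^S$ of its own. They are taken in a different region of score space, which may be separated from $\Gamma(\mathbb 1)$ by many linear pieces. Nevertheless, they are completely determined.

**Lemma 3.4.** *Suppose $n\ge k+2$, and let $S=\mathcal Y\setminus\{a\}$. For every term $t$ of a label in $S$, and every $j\in S$,*

$$(g_t^S)_j=(g_t)_j+(g_t)_a\,\frac{J_{aj}}{-J_{aa}}.\tag{3}$$

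*Proof.* Let $p^\theta=\mathbb 1_S+\theta e_a$. For $0<\theta\le1$, define

$$W_\theta=\{d\in D(p^\theta):\partial_dL(\cdot,a)=0\}.$$

We claim that $\dim W_\theta=n-1$. Since $|S|\ge k+1$, Lemma 3.3 supplies directions in $W_\theta$ with slope vector $e_i-e_j$, for all distinct $i,j\in S$. These slope vectors span $n-2$ dimensions. The space $W_\theta$ also contains $\mathbb 1$, whose slope vector is zero. Hence $\dim W_\theta\ge n-1$.

At $\theta=1$ we have $W_1=J_a^\perp\ne\mathbb R^n$. Suppose $W_\theta=\mathbb R^n$ for some $\theta<1$. Then $L(\cdot,a)$ is constant near an interior point $u$ of $\Gamma(p^\theta)$, so by convexity $u$ minimizes $L(\cdot,a)$. Both $e_a$ and $p^\theta$ now belong to $\Gamma_u$. Every set in $\gamma_k(e_a)$ contains $a$, and no set in $\gamma_k(p^\theta)$ does. This contradicts indirect elicitation and proves the claim.

For $\theta'$ near $\theta$, Lemma 3.2 gives $\Gamma(p^{\theta'})\subseteq\Gamma(p^\theta)$. Therefore $W_{\theta'}\subseteq W_\theta$, and by the claim these spaces are equal. Each term is affine on the larger optimal set, so its slopes along this space agree on the two sets. The space and the slopes are thus locally constant in $\theta$, and hence constant on $(0,1]$. Comparing with $\theta=1$ gives

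$$W_\theta=J_a^\perp,\qquad \partial_df_t=\langle g_t,d\rangle\ \text{ on }\Gamma(p^\theta)\text{ for all }d\in J_a^\perp.\tag{4}$$

Now choose $\theta>0$ so small that $\Gamma(p^\theta)\subseteq\Gamma(p^0)$. By (2), every $u$ in this set satisfies $f_t(u)=f_t^S(u_S)$ for all terms of labels in $S$, and $u_S$ is optimal for $L^S$ under the uniform distribution. Moving from a relative interior point of $\Gamma(p^\theta)$ and using (4), we obtain

$$\langle g_t^S,d_S\rangle=\langle g_t,d\rangle\qquad\text{for all }d\in J_a^\perp.$$

Taking $d=e_j+\frac{J_{aj}}{-J_{aa}}e_a$ gives (3). ∎

Summed over terms, (3) is a Schur complement. This operation is known as stochastic complementation for Markov chains (Meyer, 1989) and as Kron reduction for networks (Dörfler and Bullo, 2013). Lemma 3.4 says that consistency imposes it on each term separately.

As an illustration, $L_k$ has tie gradient $\frac1n\mathbb 1-e_y$. Repeated use of (3) gives $\frac1{|S|}\mathbb 1_S-e_y$ for every $S\ni y$ with $|S|>k$. Thus the averages $\sigma_h(u)/h$ with $k<h<n$ in its definition are forced by the one with $h=n$.

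### 3.3 Counting Negatives

**Lemma 3.5.** *Let $t\in\mathcal T_i$, and let $a_0\to\cdots\to a_h$ be a simple path in the tie graph that avoids $i$. If $(g_t)_{a_0}>0$ and $h\le n-k-1$, then $a_h\in I_t$.*

*Proof.* We induct on $h$, simultaneously for all label sets. The case $h=0$ is immediate. If $h\ge1$, then $n\ge k+2$, and we may remove $a_0$ using Lemma 3.4. Equation (3) gives $(g_t^S)_{a_1}>0$. It also shows that every arc between remaining labels survives. Both $h$ and the number of labels have decreased by one, so the inductive hypothesis for $L^S$ gives $a_h\in I_t\cap S$. ∎

*Proof of Theorem 3.1.* For $a\ne i$, let $R_i(a)$ be the set of labels reachable from $a$ without visiting $i$, including $a$ itself. For each arc $i\to a$, some $t\in\mathcal T_i$ has $(g_t)_a>0$. In a breadth-first search from $a$ avoiding $i$, the $r$th label found is at distance at most $r-1$. Lemma 3.5 therefore gives

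$$|I_t|\ge\min\{n-k,\,|R_i(a)|\}.\tag{5}$$

*Part 1.* Choose an arc $i\to a$ maximizing $|R_i(a)|$, and put $A=R_i(a)\cup\{i\}$. Every arc leaving $R_i(a)$ ends at $i$. By strong connectivity, each label of $A$ thus reaches $i$ within $A$. In turn, $i$ reaches all of $A$ within $A$.

If $A\ne\mathcal Y$, there is an arc $b\to c$ with $b\notin A$ and $c\in A$. Then $R_b(c)\supseteq A$, contradicting maximality. Hence $|R_i(a)|=n-1$, and (5) gives a term with at least $n-k$ negatives.

*Part 2.* Fix $i\ne j$. A shortest path from $\{i,j\}$ to any label starts at one of the two and avoids the other. Therefore $R_i(j)\cup R_j(i)=\mathcal Y$, and we may assume $|R_i(j)|\ge n/2$. Let $i\to a$ be the first arc of a simple path from $i$ to $j$. Then $R_i(a)\supseteq R_i(j)$, so (5) gives the required term for $i$. Thus no two labels can both be exceptions. ∎

Combining the theorem with Lemma 2.3 gives the following.

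**Corollary 3.6.** *If every term of a polyhedral margin loss has fewer than $n-k$ negatives, then with any link it fails to be calibrated for $\ell_k$ on a nonempty open set of distributions.*

## 4 A Matching Consistent Surrogate

We now attain the bound. We construct a nonnegative loss with two properties, and then show that they yield a calibrated link.

- **(C1)** For every $u$ and $S\subseteq\mathcal Y$, we have $\sum_{y\in S}L(u,y)\ge|S|-k$.
- **(C2)** For every $k$-set $T$, some $u$ has $L(u,\cdot)=\ell_k(T,\cdot)$.

### 4.1 Formulating $L^{\mathrm{cyc}}$

Read labels modulo $n$, and define

$$L^{\mathrm{cyc}}(u,y)=\max_{1\le h\le n-k}\Big(1-\frac{hk}{n}+u_{y+h}-u_y\Big)_+.$$

This is a hinge of Crammer–Singer (2001) type, with label-dependent offsets and a fixed window of negatives. It is a polyhedral margin loss with one term per label and $n-k$ negatives.

Put $x_y=u_y-u_{y+1}+k/n$. The vector $x$ ranges over all vectors with sum $k$, and the $h$th affine piece above equals $1-(x_y+\cdots+x_{y+h-1})$. This passage to partial sums is the standard one for the hypersimplex (see Lam and Postnikov, 2007).

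Taking $x=\mathbb 1_T$ gives (C2). For (C1) we may assume $|S|>k$. From each $y\in S$, the next element of $S$ is at most $n-|S|+1\le n-k$ steps away. Choose that piece for $y$. The corresponding intervals partition the cycle, so the chosen pieces sum to $|S|-k$.

### 4.2 The Smallest-Loss Link is Calibrated

Let $\psi_L(u)$ consist of the $k$ labels with smallest $L(u,y)$, breaking ties by index.

**Lemma 4.1.** *If $L\ge0$ satisfies (C1) and (C2), then for all $u$ and $p$,*

$$\mathrm{Regret}_k(\psi_L(u),p)\le n\,\mathrm{Regret}_L(u,p).$$

*Proof.* Order the labels by decreasing probability, and let $S_i$ contain the first $i$. Then $p=\sum_i\lambda_i\mathbb 1_{S_i}$ with $\lambda_i\ge0$. Under $\mathbb 1_{S_i}$, both losses have minimum $(i-k)_+$. These minima are attained simultaneously by $S_k$ and by its report from (C2). Both regrets therefore decompose over the $S_i$, and it suffices to treat $p=\mathbb 1_S$.

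Write $v=L(u)$, $T=\psi_L(u)$, and $\rho=v(S)-(|S|-k)_+$ for the surrogate regret. Let $\mu$ be the $(k+1)$st smallest entry of $v$. By (C1), $\mu\ge1/(k+1)$.

*Case 1: $|S|\le k$.* The target regret is $|S\setminus T|\le v(S)/\mu\le(k+1)\rho$.

*Case 2: $|S|>k$.* The target regret is $\alpha=|T\setminus S|$, and we may assume $\alpha\ge1$. Let $\beta=|S\setminus T|=|S|-k+\alpha$, so $\beta\le n-k$. Applying (C1) to $S\cup T$ gives $\rho\ge\alpha(1-\mu)$. Also $v(S)\ge\beta\mu$, which gives $\rho\ge\alpha-\beta(1-\mu)$. Hence

$$\alpha\le\rho+\beta\rho/\alpha\le(n-k+1)\rho.$$

Both constants are at most $n$. ∎

**Theorem 4.2.** *For all $1\le k<n$, the loss $L^{\mathrm{cyc}}$ with the smallest-loss link is calibrated for $\ell_k$. The least $m$ for which some calibrated polyhedral margin loss has at most $m$ negatives per term is exactly $n-k$.*

*Proof.* For fixed $p$, the finitely many suboptimal $k$-sets have regret bounded away from zero, so Lemma 4.1 gives calibration. Theorem 3.1 gives the lower bound. ∎

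### 4.3 Both Margin Assumptions are Needed

The terms of a margin loss are nondecreasing in the negative scores, and invariant under a common shift of all scores. Neither assumption can be dropped from Theorem 3.1. Both examples below are calibrated by Lemma 4.1.

*Without monotonicity, two negatives suffice.* With $x$ as in §4.1, take

$$L(u,y)=(1-x_y)_++\sum_j(-x_j)_+.$$

Each term is shift-invariant and uses two scores. Again $x=\mathbb 1_T$ gives (C2). For nonempty $S$, the losses sum to at least $\sum_{y\in S}(1-x_y)-\sum_{j\notin S}x_j=|S|-k$.

*Without shift invariance, $\lceil\sqrt n\rceil$ negatives suffice.* Partition the labels into at most $\lceil\sqrt n\rceil$ blocks of size at most $\lceil\sqrt n\rceil$. Let $B(y)$ be the block of $y$, and let $\mathcal I$ contain the sets that meet each block at most once. Take

$$L(u,y)=\Big(1-u_y+\max\big(\{0\}\cup\{u_j:j\in B(y),\ j>y\}\big)\Big)_++\sum_{I\in\mathcal I}\Big(\sum_{j\in I}u_j-k\Big)_+.$$

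Every term is nondecreasing in its negatives. The report $u_j=|\{i\in T\cap B(j):i\ge j\}|$ gives (C2). For (C1), let $S$ be nonempty, and let $I$ contain its smallest element in each block it meets. Bound each first term using the next element of $S$ in the block, or $0$ if there is none. These bounds telescope to $|S|-\sum_{j\in I}u_j$, and the term for $I$ adds at least $\sum_{j\in I}u_j-k$.

## 5 Uniform Sampling

The surrogates of §4 depend on an ordering of the labels. Uniform sampling with a common base loss instead gives a *symmetric* surrogate, one that is unchanged when labels and scores are permuted together. Here we can dispense with both margin assumptions. In particular, the next result covers hinge losses that penalize $u_y$ and the negative scores separately.

**Theorem 5.1.** *Let $n\ge5$. A symmetric polyhedral sampled surrogate that indirectly elicits $\gamma_k$ has a term with at least $n-2$ negatives.*

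*Proof.* Suppose instead that every term uses at most $n-2$ scores. Fix $a$, let $S=\mathcal Y\setminus\{a\}$, and put $p=\mathbb 1_S+\theta e_a$. Take $\theta$ slightly below $1$ if $k\le n-2$, and slightly above $1$ if $k=n-1$. In both cases Lemma 3.3 applies with tied set $S$, so $\dim D(p)\ge n-2$. Lemma 3.2 gives $\Gamma(p)\subseteq\Gamma(\mathbb 1)$.

The space $N=D(p)^\perp$ has dimension at most $2$ and is invariant under permutations of $S$. Every vector in $N$ is constant on $S$. Otherwise, subtracting its image under a transposition would put some $e_i-e_j$ in $N$. By symmetry $N$ would contain all such differences within $S$, giving $\dim N\ge n-2\ge3$.

Next take a relative interior point $u$ of $\Gamma(p)$. A direction $d$ lies in $D(p)$ exactly when, within each term, all pieces active at $u$ have the same slope along $d$. Necessity holds because the terms are affine on $\Gamma(p)$. For sufficiency, the expected loss is then affine along $d$ near its minimizer $u$, and so is constant there.

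Thus $N$ is spanned by differences of gradients from a single term. Each has at most $n-2$ nonzero entries and is constant on the $n-1$ labels of $S$, so it vanishes on $S$. Hence $e_j\in D(p)\subseteq D(\mathbb 1)$ for all $j\ne a$.

Both $\langle p,L(\cdot)\rangle$ and $\langle\mathbb 1,L(\cdot)\rangle$ are constant on $\Gamma(p)$, and therefore so is $L(\cdot,a)$. Its slope on $\Gamma(\mathbb 1)$ along each $e_j$, $j\ne a$, is thus zero. Since $a$ was arbitrary, $\Gamma(\mathbb 1)$ is full-dimensional and the Jacobian of $L$ on its interior is diagonal. The rows sum to zero by optimality, so the Jacobian vanishes. This contradicts Lemma 3.3 at $p=\mathbb 1$. ∎

The results so far concern exact consistency, and do not preclude approximating a smooth loss by many linear pieces. For uniform sampling we can bound how many pieces are required.

**Theorem 5.2.** *Let $\phi:\mathbb R^m\to\mathbb R_+$ be polyhedral, nondecreasing, and symmetric in its arguments, with at most $q$ linear pieces along any line. Let $L(u,y)$ be the average of $\phi((u_j-u_y)_{j\in I})$ over all $m$-subsets $I$ of $\mathcal Y\setminus\{y\}$. Put $s=\max\{k+1,2m-1\}$, and suppose $n\ge s+1$. For every link $\psi$, there are a probability distribution $p$ on at most $s+1$ labels and a report $u\in\Gamma(p)$ with*

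$$\mathrm{Regret}_k(\psi(u),p)\ge\frac1{6mq(s+1)^2}.$$

See §A.2 for the proof. For fixed $k$ and $m$, guaranteeing regret at most $\varepsilon$ at every surrogate minimizer thus takes $\Omega(1/\varepsilon)$ pieces, with a constant independent of $n$.

## 6 Discussion

Consistent polyhedral surrogates for top-$k$ exist, but among margin losses at most $k-1$ of the $n-1$ negatives used by $L_k$ can be saved. The conjecture of Yang and Koyejo, though false in general, therefore holds for margin losses with samples smaller than $n-k$. This gives one answer to the question of Finocchiaro et al. (2022a): smooth margin losses can remain consistent under substantial subsampling, and polyhedral ones cannot. It also bears on the pairwise losses of Mohri and Zhong (2026), which are linear near the origin and smooth elsewhere. For $k=1$ and $n\ge3$, their curved parts cannot be replaced by finitely many linear pieces without losing consistency.

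Two questions remain open. With the argmax link, Theorem 3.1 and $L_k$ place the minimum number of negatives between $n-k$ and $n-1$, and we have not determined it for general $k$. For monotone losses that are neither symmetric nor shift-invariant, we do not know whether the $\lceil\sqrt n\rceil$ of §4.3 has the optimal order.

## A Additional Derivations

### A.1 Proof of Lemma 2.3

We work in the simplex. Choose $u$ such that no single $k$-set is optimal throughout $\Gamma_u$. By Theorem 2.2, finitely many closed convex level sets cover the simplex. Those with nonempty interior also cover it, since their union is closed and dense. Let $\Gamma_v$ be one of these which contains a relative interior point of $\Gamma_u$.

The linear function $p\mapsto\langle p,L(v)-L(u)\rangle$ is nonnegative on $\Gamma_u$ and vanishes at that point. It therefore vanishes throughout, so $\Gamma_u\subseteq\Gamma_v$. Hence $\psi(v)$ is strictly suboptimal somewhere in $\Gamma_v$. Strict suboptimality is an open condition, and $\Gamma_v$ is the closure of its interior, which gives the required open set. ∎

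### A.2 Proof of Theorem 5.2

Fix a set $S$ of size $s$ and a label $a\notin S$. We work with the restricted loss $L^{S\cup\{a\}}$ from §3.2. By (2), each of its reports extends to one report for $L$ which is optimal for the same distributions on these labels. Consider the ray $u(\tau)=-\tau e_a$, $\tau\ge0$.

**Subgradients along the ray.** A restricted term is a symmetric function of its remaining margins, determined by their number. For $y\in S$, terms omitting $a$ have constant margins along the ray. Terms containing $a$ give at most $m$ different functions of $\tau$. Each has at most $q$ pieces, since on any bounded interval it agrees with a fixed multiple of $\phi$ along a line. We can thus divide $[0,\infty)$ into $\kappa\le mq$ intervals on which all these terms are affine.

Choose subgradients in stages $0,\dots,\kappa$, using the same choice for terms of the same form.

- At stage $0$, take a subgradient at $\tau=0$ with equal coefficients on all remaining negatives.
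- At stage $i\ge1$, for terms containing $a$, take a subgradient in the interior of the $i$th interval with equal coefficients on the negatives in $S$. Other terms keep their stage $0$ subgradients.

Such choices exist by averaging over permutations. A stage $i$ subgradient remains valid on the closed interval, so stages $i-1$ and $i$ are both valid at its left endpoint $\tau_i$. Summing at stage $i$ gives, for $y\in S$, the subgradient

$$b_i\sum_{j\in S\setminus\{y\}}(e_j-e_y)+c_i(e_a-e_y),\qquad b_i,c_i\ge0.$$

Symmetry gives $b_0=c_0$. By convexity along the ray, each term's coefficient on $a$ is nonincreasing in $i$. Nonnegativity of the loss gives $c_\kappa=0$. By symmetry and convexity, at every point of the ray the loss of $a$ has a subgradient $w\sum_{j\in S}(e_j-e_a)$ with $w\ge c_0$.

If $c_0=0$, then $u(0)$ minimizes the loss of every label in $S$. A point mass on one omitted by the link has regret $1$. Assume from now on that $c_0>0$.

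**Balancing the subgradients.** Fix $j\in S$. Suppose that at $u(\tau)$ we have the following subgradients:

- for $j$, coefficient $b'$ on each other label of $S$, and $c'$ on $a$;
- for each $y\in S\setminus\{j\}$, coefficient $b$ on $j$, coefficient $c$ on $a$, and one common coefficient on the remaining labels of $S$.

Assume $sb'+c'>0$. Give weight $1$ to each label in $S\setminus\{j\}$, and give $j$ and $a$ the respective weights

$$\alpha=\frac{sb+c}{sb'+c'},\qquad \theta=\frac{\alpha c'+(s-1)c}{sw}.\tag{6}$$

The weighted sum of subgradients has coordinate $\alpha c'+(s-1)c-\theta sw=0$ at $a$, and coordinate $(s-1)b-\alpha((s-1)b'+c')+\theta w=0$ at $j$. Its other coordinates are equal to one another, and all coordinates sum to zero. The sum therefore vanishes, so $u(\tau)$ is optimal for these weights.

**Finding unequal weights.** Put $\beta_i=sb_i+c_i$ and $\delta=1/(6\kappa(s+1))$. We show that (6) can be arranged to give $\alpha,\theta\le1-\delta$.

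*Case 1: $\beta_i>(1+1/\kappa)\beta_{i-1}$ for some $i$.* At $\tau_i$, use stage $i$ for $j$ and stage $i-1$ for the rest of $S$. Then

$$\alpha=\frac{\beta_{i-1}}{\beta_i}\le1-\frac1{2\kappa},\qquad \theta\le\frac{\alpha+s-1}{s}\le1-\frac1{2\kappa s}.$$

*Case 2: there is no such $i$.* Then $\beta_i\le(1+1/\kappa)^\kappa\beta_0\le3(s+1)c_0$ for all $i$. Choose $i$ with $c_{i-1}-c_i\ge c_0/\kappa$. At $\tau_i$, use stage $i-1$ for $j$. For $y\in S\setminus\{j\}$, use stage $i-1$ on terms containing $j$, and stage $i$ on terms omitting $j$.

Thus $b=b'=b_{i-1}$ and $c'=c_{i-1}$. A term containing $a$ has some number $h\le m-1$ of negatives in $S$. For each $h$, the fraction of these terms omitting $j$ is $1-h/(s-1)\ge1/2$. Hence $c\le c_{i-1}-c_0/(2\kappa)$, and (6) gives

$$\alpha\le1-\frac{c_0}{2\kappa\beta_{i-1}}\le1-\delta,\qquad \theta\le1-\frac{s-1}{2\kappa s}\le1-\delta.$$

**Bounding the regret.** In either case the report does not depend on $j$. Let $T$ be the set that the link assigns to its extension. Choose $j\in T\cap S$ if possible, and any $j\in S$ otherwise. Then $T$ contains a label of weight at most $1-\delta$ and, since $s>k$, omits a label of weight $1$. The total weight is at most $s+1$. After normalizing, exchanging these two labels shows that

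$$\mathrm{Regret}_k(T,p)\ge\frac{\delta}{s+1}\ge\frac1{6mq(s+1)^2}.\qquad∎$$
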